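# On the Over-parameterization Required for Training to Always Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parameters a model needs if training is to succeed on every dataset near a random one. Consider any architecture with $P$ trained parameters and any algorithm whose output depends continuously on the data, such as gradient descent (GD), stochastic gradient descent (SGD) or Adam on a smooth network with a fixed random seed. Take $n$ Gaussian inputs of unit scale in $\mathbb R^d$ with balanced binary labels. We prove that, with high probability, each input can be moved by $O(\sqrt{(P/n+\log n)/d})$ so that the *training* error of the algorithm is close to chance. No bound on the weights or the running time is assumed. Conversely, we give a zero-initialized nonlinear residual network (ResNet) with $k$ outputs, width $d+k$ and $O(nk+\epsilon^2nd\log n)$ trained parameters on which GD and SGD converge linearly for all $\epsilon$-perturbations simultaneously. The required number of trained parameters is therefore $\tilde\Theta(nk+\epsilon^2nd)$. We also show that the width $d+k$ is optimal for full-batch training of networks with invertible blocks and a fixed output layer.

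## 1 Introduction

A central goal of the optimization theory of deep learning is to determine how large a network must be for gradient methods to reach a global minimum. Much is known about sufficient sizes. Far less is known about necessary ones, because the usual lower bounds count equations or measure expressive power, and neither involves the training process.

For deep linear ResNets, Bartlett et al. (2019) showed that GD from the identity can fail. Zou et al. (2020) removed this failure by writing the input to $d$ coordinates of the residual stream and reading the output from $k$ other coordinates. Their guarantee has an unusually strong form. One network of width $d+k$, fixed in advance, converges on *every* dataset satisfying a bound on its scale and conditioning.

For nonlinear networks, the most economical guarantees have a weaker form. They use only $\tilde O(n)$ parameters for scalar labels, but they hold for random data drawn independently of the initialization (Daniely, 2020; Montanari and Zhong, 2022; Bombari et al., 2022). This raises a natural question: what does it cost for a nonlinear network to always converge, even just on the datasets in a small neighborhood of a typical one?

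In this paper we answer this question up to logarithmic factors. Our main contributions are as follows.

- **A lower bound for all architectures and all continuous algorithms.** Moving each input of a typical dataset by about $\sqrt{P/(nd)}$ makes training fail almost completely (Theorem 3.1). The labels are unchanged, and in high dimension the inputs remain well separated. When $P=\tilde O(n)$, the displacement is $\tilde O(d^{-1/2})$, roughly the size of a single coordinate.
- **A matching convergence guarantee.** GD, and SGD with any shuffling of the data, train a nonlinear ResNet with $\tilde O(nk+\epsilon^2nd)$ zero-initialized gates to zero loss on all $\epsilon$-perturbations (Theorem 3.5). This determines the whole trade-off between size and perturbation radius (Corollary 3.6).
- **Optimality of the width $d+k$.** Below this width, every continuous full-batch method fails on some dataset of two points, provided the stream is injective and the output layer is fixed (Theorem 4.1). In particular, no choice of input and output transformations lets gradient flow always converge on a narrower linear ResNet (Corollary 4.2).

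The lower bound has two ingredients. A Borsuk–Ulam type argument finds datasets with contradictory labels that lead to the same trained parameters. A comparison of hitting probabilities, applied to one small group of examples at a time, then shows that failures occur close to almost every dataset.

### 1.1 Additional related work

**Robust interpolation.** Bubeck and Sellke (2021) proved that a smoothly parameterized model with polynomially bounded weights that fits below the noise level has Lipschitz constant $\tilde\Omega(\sqrt{nd/P})$. Gao et al. (2019) gave a related VC-dimension bound, and Iurada et al. (2025) found the scale $nd$ in data reconstruction. Robust interpolation asks a *single* function to fit all nearby inputs. Here the model is retrained on each perturbed dataset and may be arbitrarily non-robust. Our bound comes from the training process, and it fails for discontinuous fitting procedures (Remark 3.4).

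**Topological lower bounds.** The use of the Borsuk–Ulam theorem against continuous parameter selection goes back to DeVore et al. (1989), and Chornomaz et al. (2025) study antipodal families of learning problems. For linear feature models and worst-case inputs, Boltyanskii et al. (1960) showed that interpolating at any $2s$ points takes $(d+1)s$ features. None of these results locates failures near typical data.

The closest geometric tool is Gromov's (2003) waist theorem, in its form for odd maps (Akopyan and Karasev, 2018, Theorem 4.2). That theorem controls the total Euclidean displacement, so it allows a few inputs to move far and collide. Our argument controls every input.

**Poisoning and convergence analyses.** Concentration of measure was applied to poisoning by Mahloujifar et al. (2019), and Lu et al. (2023) study attacks that cancel gradients by adding examples. Our upper bound combines the transformations of Zou et al. (2020) with zero-initialized gates (Bachlechner et al., 2021), Fourier features (Rahimi and Recht, 2007) and lazy training (Chizat et al., 2019). Barboni et al. (2022) used similar transformations for nonlinear ResNets on a fixed dataset. Dupont et al. (2019) motivated extra stream dimensions by expressivity. The datasets in our width bound are linear, so expressivity plays no role there.

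### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}$ for the largest column norm. The unit sphere of $\mathbb R^{M+1}$ is $\mathbb S^M$, and $[n]=\{1,\dots,n\}$. The symbols $C,c$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors. Throughout, $0<\delta\le1/2$.

## 2 Problem Setup

**Model and loss function.** A model is any family of functions $f_\theta:\mathbb R^d\to\mathbb R^k$ indexed by $\theta\in\mathbb R^P$, with $P\ge1$. The vector $\theta$ contains everything in the predictor that depends on the training data. Frozen weights are not counted. Given inputs $X=(x_1,\dots,x_n)$ and labels $Y=(y_1,\dots,y_n)$, the training loss is
$$\mathcal L(\theta;X,Y)=\sum_{i=1}^n\ell(f_\theta(x_i),y_i).$$
Unless stated otherwise, $\ell(a,y)=\frac12\|a-y\|^2$.

**Algorithm.** A *continuous learner* is a continuous map $(X,Y)\mapsto\theta(X,Y)$. For a randomized algorithm we fix the seed, which determines the initialization and the minibatches. On a smooth model, any fixed number of steps of GD, SGD, momentum or Adam (with a positive stabilizing constant) is a continuous learner, for any preset step sizes. Backpropagation through a ReLU is covered once the jump in its derivative is smoothed, however slightly.

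**Data.** In the lower bound the inputs are
$$x_i=\psi(z_i),\qquad z_1,\dots,z_n\ \text{i.i.d.}\ N(0,I_D),\tag{1}$$
where $D$ is arbitrary and $\psi:\mathbb R^D\to\mathbb R^d$ is $d^{-1/2}$-Lipschitz. Examples include $N(0,I_d/d)$ and the uniform distribution on $[-d^{-1/2},d^{-1/2}]^d$.

## 3 Main Theory

### 3.1 Lower bound for continuous learners

Let $q\ge2$ be a power of two that divides $n$. Fix the labels, and split $[n]$ into $r=n/q$ groups $I_1,\dots,I_r$ of size $q$. The loss of the best constant prediction on group $j$ is
$$b_j=\inf_{a\in\mathbb R^k}\sum_{i\in I_j}\ell(a,y_i).$$

**Theorem 3.1.** *Fix any model, any nonnegative loss $\ell$, any continuous learner and $\gamma\in(0,1]$. With probability at least $1-\delta$ over inputs drawn from (1), there are inputs $X'$ in the range of $\psi$ such that*
$$\|X'-X\|_{2,\infty}\le C\sqrt{\frac{q^4\lceil P/(\gamma n)\rceil+\log(n/\delta)}{d}}$$
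*and*
$$\mathcal L\big(\theta(X',Y);X',Y\big)\ge\sum_{j=1}^rb_j-\gamma r\max_jb_j.\tag{2}$$

The model in (2) is both trained and evaluated on $X'$. For binary labels we can take each group to be a pair of opposite labels.

**Corollary 3.2.** *Let $k=1$, and let half of the labels be $+1$ and half be $-1$. Each of the following holds with probability at least $1-\delta$ for some $X'$ satisfying*
$$\|X'-X\|_{2,\infty}\le C\sqrt{\frac{P}{\gamma nd}+\frac{\log(n/\delta)}d}.$$

1. *A given continuous learner misclassifies at least a $(1-\gamma)/2$ fraction of its training set $(X',Y)$.*
2. *A given continuous learner has square loss at least $(1-\gamma)n/2$ on its training set $(X',Y)$. The zero predictor has loss $n/2$.*
3. *Gradient flow on a $C^2$ model, from a given initialization, has square loss at least $(1-\gamma)n/2$ on $(X',Y)$ at all times.*

For example, a two-layer network needs $\Omega(\epsilon^2n)$ neurons to withstand perturbations of size $\epsilon\ge C\sqrt{(\log n)/d}$. On the unperturbed data, $\tilde O(n/d)$ neurons suffice in the regimes studied by Daniely (2020) and Montanari and Zhong (2022).

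**Remark 3.3 (Other labels).** With $q$ balanced classes, put one example of each class in every group. The training error is then at least $(1-\gamma)(1-1/q)$, again close to chance.

The theorem also applies when binary labels come from an arbitrary teacher and each is replaced by a fair coin with a fixed probability $2\beta$. Condition on which labels were replaced, on the coins, and on all other examples. The remaining inputs still follow (1), and with high probability they contain $(1-o(1))\beta n$ pairs of opposite labels. Applying the theorem to these pairs gives training error at least $(1-\gamma-o(1))\beta$. Thus the learner cannot fit appreciably below the noise level.

**Remark 3.4 (Scope).** The perturbation depends on the learner, including its seed, and we do not claim that it can be found efficiently. Dependence on the seed is unavoidable. Theorem 3.5 with $\epsilon=0$ shows that $O(nk)$ parameters suffice for a separated dataset chosen independently of the seed. Continuity is also essential. A discontinuous learner could try seeds until training succeeds and store the successful index in one extra parameter.

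### 3.2 Convergence guarantee of GD and SGD

Let $m=d+k$, and take the modified identity transformations $A=[I_d,0]^\top$ and $B=\alpha[0,I_k]$ of Zou et al. (2020). Consider the ResNet
$$h_0=Ax,\qquad h_l=h_{l-1}+\frac{\theta_l}{\alpha\sqrt L}V_l\,\phi(h_{l-1}),\qquad f_\theta(x)=Bh_L,\tag{3}$$
where $\phi(h)=N^{-1/2}\big(\cos(\omega Uh),\sin(\omega Uh)\big)\in\mathbb R^{2N}$. The matrices $U\in\mathbb R^{N\times m}$ and $V_l\in\mathbb R^{m\times2N}$ have independent standard Gaussian entries and are frozen. Only the scalar gates $\theta_l$ are trained, so $P=L$.

Training starts at $\theta=0$. Each epoch splits $[n]$ into $s\le n$ minibatches, in any way and in any order. For each minibatch $\mathcal B$ it performs the update
$$\theta\leftarrow\theta-\eta\sum_{i\in\mathcal B}\nabla_\theta\,\ell(f_\theta(x_i),y_i).$$
The case $s=1$ is GD. Let $\theta^{(t)}$ be the iterate after $t$ epochs.

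**Theorem 3.5.** *Fix $X$ with $\|X\|_{2,\infty}\le2$, and let $\epsilon\in[0,1]$ and $\tau\in(0,1]$. Define*
$$\mathcal X=\big\{X':\ \|X'-X\|_{2,\infty}\le\epsilon,\ \ \|x_i'-x_j'\|\ge\tau\text{ for all }i\ne j\big\}.$$
*Set $\omega=\tau^{-1}\sqrt{2\log(40n)}$, and suppose that*
$$L\ge C\big(nk+\epsilon^2\omega^2nd+\log(1/\delta)\big),$$
$$N\ge C\big(k+n^2d\log(n\omega/\delta)\big),\qquad\alpha\ge Cn^2\omega(N+\log L),\qquad0<\eta\le\frac1{1+4\lceil\log_2s\rceil}.$$
*Then with probability at least $1-\delta$ over the frozen weights, the following holds simultaneously for all $X'\in\mathcal X$, all $Y$ with $\|Y\|_{2,\infty}\le1$, all choices of minibatches and all $t$. Training on $(X',Y)$ gives*
$$\mathcal L(\theta^{(t)};X',Y)\le\frac n2\Big(1-\frac\eta4\Big)^{2t}.$$

Taking $X=0$ and $\epsilon=1$ gives a single network that converges on every $\tau$-separated dataset in the unit ball. For constant $\tau$ it has $\tilde O(n(d+k))$ trained parameters.

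To combine the two theorems, draw the inputs from $N(0,I_d/d)$. Call a model with a continuous learner *$\epsilon$-reliable* if, with probability at least $2/3$ over $X$ and an independent seed, its training loss is below $1/2$ for all $(X',Y)$ with $\|X'-X\|_{2,\infty}\le\epsilon$ and $\|Y\|_{2,\infty}\le1$. Let $P^*(\epsilon)$ be the smallest number of trained parameters for which this is possible.

**Corollary 3.6.** *Let $n$ be even and $C\sqrt{(\log n)/d}\le\epsilon\le1/4$. Then*
$$c\,(nk+\epsilon^2nd)\ \le\ P^*(\epsilon)\ \le\ C\,(nk+\epsilon^2nd\log n).$$
*The upper bound is attained by $O(\log n)$ steps of GD on network (3).*

For smaller $\epsilon$ in the same dimensions, $P^*(\epsilon)$ lies between $nk$ and $C(nk+n\log^2n)$.

## 4 Discussion on the Width of the Residual Stream

Network (3) has width $d+k$, although $\max\{d,k\}$ suffices to represent every linear map. We now show that training needs the extra width.

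Consider any model $f_\theta(x)=BH_\theta(x)$, where $B\in\mathbb R^{k\times m}$ is fixed and $H_\theta(x)\in\mathbb R^m$ is continuous in $(\theta,x)$. For $\|x\|=1$ and $\|y\|\le1$, let $\mathcal D(x,y)$ be the dataset consisting of $(x,y)$ and $(-x,-y)$.

**Theorem 4.1.** *Suppose that a continuous learner does not depend on the order of the two examples, and that its output $\theta$ on every $\mathcal D(x,y)$ satisfies $H_\theta(x)\ne H_\theta(-x)$. If $m<d+k$, then there are unit vectors $x,y$ for which its training loss on $\mathcal D(x,y)$ is at least $1$, the loss of the zero predictor.*

Full-batch methods do not depend on the order of the examples. The condition on $H_\theta$ holds whenever the input map and all blocks are injective. This includes neural ODEs and ResNets whose branches have Lipschitz constant below one, such as those in Theorem 3.5 and in the analysis of Zou et al. (2020). For gradient flow on linear ResNets, no such assumption is needed.

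**Corollary 4.2.** *Let $L\ge2$ and $m<d+k$, and fix any $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{k\times m}$. There are unit vectors $x,y$ such that gradient flow on the network $B(I+W_L)\cdots(I+W_1)A$, started at $W_1=\dots=W_L=0$, has loss at least $1$ on $\mathcal D(x,y)$ at all times.*

## 5 Conclusion

We proved that continuous training needs $\tilde\Theta(nk+\epsilon^2nd)$ trained parameters to succeed throughout the $\epsilon$-neighborhood of a random dataset. For scalar labels and constant $\epsilon$, a convergence guarantee alone therefore forces over-parameterization by a factor of order $d$. We also showed that $d+k$ is the exact width threshold in the setting of Section 4.

Our upper bound is in the lazy regime and uses polynomially many frozen weights. We leave open whether a fully trained standard network attains it, whether the logarithmic gap can be closed, and when the perturbations can be computed efficiently.

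## A Proof of Main Theorems

We first construct a family of latent inputs for one group of $q$ examples. Let $G=(\mathbb Z/2)^{\log_2q}$, and let $\chi$ range over its $q$ characters $G\to\{\pm1\}$. For an integer $M\ge1$, let $\mathcal U=(\mathbb S^M)^q$, with points $u=(u_\chi)_\chi$. The group acts on $\mathcal U$ by $(h\cdot u)_\chi=\chi(h)u_\chi$.

Given matrices $\Gamma=(\Gamma_\chi)_\chi$ in $\mathbb R^{D\times(M+1)}$, define $z_\Gamma(u)\in(\mathbb R^D)^G$ by
$$z_\Gamma(u)_g=\frac1{\sqrt q}\sum_\chi\chi(g)\,\Gamma_\chi u_\chi,\qquad g\in G.$$
Let $\mathcal K_\Gamma=z_\Gamma(\mathcal U)$, which is compact. The group action permutes the $q$ latent inputs:
$$z_\Gamma(h\cdot u)_g=z_\Gamma(u)_{g+h}.\tag{4}$$
The matrix $(\chi(g)/\sqrt q)_{g,\chi}$ is orthogonal. Hence, if $\Gamma$ has independent standard Gaussian entries, then $z_\Gamma(u)\sim N(0,I_{qD})$ for every fixed $u$.

The next two lemmas give the lower bound. All lemmas are proved in Section B.

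**Lemma A.1.** *Let $rM>(q-1)P$, and let $\Theta:\mathcal U^r\to\mathbb R^P$ be continuous. There are points $u^h=(u^h_1,\dots,u^h_r)\in\mathcal U^r$ for $h\in G$, and a set $\mathcal J\subseteq[r]$ with $|\mathcal J|\ge r-q^2P/M$, such that $\Theta(u^h)$ does not depend on $h$ and $u_j^h=h\cdot u_j^0$ for all $j\in\mathcal J$.*

**Lemma A.2.** *Let $\Gamma$ and $\zeta\in\mathbb R^{qD}$ be standard Gaussian, and let $R=C\sqrt{qM+\log(1/\delta)}$. Every closed set $\mathcal S\subseteq\mathbb R^{qD}$ satisfies*
$$\Pr\big[\operatorname{dist}(\zeta,\mathcal S)\le R\big]\ \ge\ \Pr\big[\mathcal K_\Gamma\cap\mathcal S\ne\emptyset\big]-\delta.$$

For the upper bound, let $J(\theta)\in\mathbb R^{nk\times L}$ be the Jacobian of the outputs of network (3) on $X'$ with respect to $\theta$.

**Lemma A.3.** *Under the conditions of Theorem 3.5, with probability at least $1-\delta$, the following holds for all $X'\in\mathcal X$ and all $\|\theta\|\le6n$:*
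$$\|J(0)J(0)^\top-I\|\le\frac14,\qquad\|J(\theta)-J(0)\|\le\frac1{10\sqrt n}.$$

### A.1 Proof of Theorem 3.1

Index the examples in each group by $G$. A latent dataset is then a point of $(\mathbb R^{qD})^r$. Let $\mathcal S$ be the set of latent datasets whose image under $\psi$ satisfies (2). Set $M=q^3\lceil P/(\gamma n)\rceil$. Then $rM>(q-1)P$ and $q^2P/M\le\gamma r$.

**Step 1: $\mathcal S$ meets $\mathcal K_{\Gamma^1}\times\dots\times\mathcal K_{\Gamma^r}$ for every choice of $\Gamma^1,\dots,\Gamma^r$.**

For $u\in\mathcal U^r$, form the dataset whose $j$-th group has latent inputs $z_{\Gamma^j}(u_j)$. Let $\Theta(u)$ be the learner's output on it. Lemma A.1 gives $q$ datasets, indexed by $h\in G$, on which the learner returns the same $\theta$.

Fix $j\in\mathcal J$, and let $x_{j,g}$ be the inputs of group $j$ in dataset $0$. By (4), dataset $h$ pairs the input $x_{j,g+h}$ with the label $y_{j,g}$. The losses of this group in the $q$ datasets therefore sum to
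$$\sum_{h}\sum_g\ell\big(f_\theta(x_{j,g+h}),y_{j,g}\big)=\sum_{g'}\sum_g\ell\big(f_\theta(x_{j,g'}),y_{j,g}\big)\ge qb_j.$$
Since $\ell\ge0$, one of the datasets has loss at least $\sum_{j\in\mathcal J}b_j$. At most $\gamma r$ groups lie outside $\mathcal J$, so this dataset belongs to $\mathcal S$.

**Step 2: replacing the factors by balls.**

Let $\Gamma^1,\dots,\Gamma^r$ be standard Gaussian, independent of each other and of the data. Let $\zeta_j\in\mathbb R^{qD}$ collect the true latent inputs of group $j$. Let $\mathcal O_j$ be the closed ball around $\zeta_j$ of radius $R=C\sqrt{qM+\log(r/\delta)}$. Writing $\overline{\mathcal S}$ for the closure of $\mathcal S$, define
$$p_j=\Pr\Big[\overline{\mathcal S}\text{ meets }\mathcal O_1\times\dots\times\mathcal O_j\times\mathcal K_{\Gamma^{j+1}}\times\dots\times\mathcal K_{\Gamma^r}\Big].$$
These events are closed, by compactness, and hence measurable. Step 1 gives $p_0=1$.

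To compare $p_j$ with $p_{j-1}$, condition on all factors except the $j$-th. Let $\mathcal S_j$ be the set of points of $\mathbb R^{qD}$ that can be completed to a point of $\overline{\mathcal S}$ by choosing one point from each other factor. This set is closed because the other factors are compact. It depends on neither $\zeta_j$ nor $\Gamma^j$.

The event in $p_{j-1}$ is that $\mathcal K_{\Gamma^j}$ meets $\mathcal S_j$. The event in $p_j$ is that $\mathcal O_j$ meets $\mathcal S_j$. Lemma A.2 with $\delta/r$ in place of $\delta$ gives $p_j\ge p_{j-1}-\delta/r$. Hence $p_r\ge1-\delta$.

On the event in $p_r$, some point of $\mathcal S$ is within $2R$ of the true latent data in every group. Applying $\psi$, each input moves by at most $2R/\sqrt d$. This is the claimed bound. ∎

### A.2 Proof of Corollary 3.2

Take $q=2$ and pair opposite labels. Then $b_j=1$ for both the zero-one loss and the square loss, which gives parts 1 and 2.

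Gradient flow exists for all time because $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$. At each finite time it is a continuous learner. Let $\mathcal S_t$ be the set $\mathcal S$ of Section A.1 for the learner stopped at time $t$. These sets are closed, and they decrease with $t$ because the loss is nonincreasing. Each meets every compact product in Step 1, so their intersection does too. Applying Step 2 to the intersection proves part 3. ∎

### A.3 Proof of Theorem 3.5

Work on the event of Lemma A.3, and write $K=J(0)J(0)^\top$. We first analyze an epoch whose iterates $\theta_{[0]},\dots,\theta_{[s]}$ lie in the ball $\|\theta\|\le6n$. In this ball, $\|J(\theta)\|\le5/4$.

**Contraction over one epoch.** Let $e_j\in\mathbb R^{nk}$ be the residual after step $j$. Let $\Pi_j$ be the coordinate projection onto minibatch $j$, and let $\bar J_j$ be the average of $J$ along step $j$. Then
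$$e_j=e_{j-1}-\eta K_j\Pi_je_{j-1},\qquad K_j=\bar J_jJ(\theta_{[j-1]})^\top.\tag{5}$$
Lemma A.3 gives $\|K_j-K\|\le1/(4\sqrt n)$. Set $\tilde K=\sum_jK_j\Pi_j$. By Cauchy–Schwarz, $\|\tilde K-K\|\le\sqrt s/(4\sqrt n)\le1/4$, and so $\|\tilde K-I\|\le1/2$.

Define $v=\sum_j\Pi_je_{j-1}$ and $E=\sum_{i<j}\Pi_j(\tilde K-I)\Pi_i$. Unrolling (5) gives
$$v=e_0-\eta Ev,\qquad e_s=e_0-\eta\tilde Kv.$$
Halve the list of minibatches recursively. This writes $E$ as a sum of $\lceil\log_2s\rceil$ matrices, each made of submatrices of $\tilde K-I$ on disjoint rows and columns. Hence $\|E\|\le\lceil\log_2s\rceil/2$ and $\eta\|E\|\le1/8$.

It follows that $\|v\|\le\frac87\|e_0\|$ and $\|v-e_0\|\le\frac17\|e_0\|$. Therefore
$$\|e_s\|\le\Big(1-\frac\eta2+\frac{3\eta}{14}\Big)\|e_0\|\le\Big(1-\frac\eta4\Big)\|e_0\|.$$
The distance traveled during the epoch is at most
$$\frac54\eta\sum_j\|\Pi_jv\|\le\frac{10}7\eta\sqrt n\,\|e_0\|.$$

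**The iterates stay in the ball.** Since $BA=0$, the initial residual has norm at most $\sqrt n$. Summing the last bound over epochs gives a total distance of at most $40n/7<6n$.

We justify this by induction over the steps. Suppose that all iterates before the current step lie in the ball. In recursion (5), replace $K_j$ by $K$ for the current and later steps of the epoch. This leaves unchanged the residuals used up to and including the current step. The distance bound therefore covers the current step, and the new iterate also lies in the ball.

The contraction thus holds in every epoch, which proves the theorem. ∎

### A.4 Proof of Corollary 3.6

Since $d\ge C\log n$, Gaussian concentration shows that, with probability at least $5/6$, all $\|x_i\|\le2$ and all pairwise distances are at least $1$. Every $\epsilon$-perturbation is then $1/2$-separated. Theorem 3.5 with $\tau=1/2$, $\delta=1/6$ and $s=\eta=1$ gives the upper bound.

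For the lower bound, fix the seed. The set $\{Y:\|Y\|_{2,\infty}=1\}$ is a centrally symmetric sphere of dimension $nk-1$. If $P<nk$, the Borsuk–Ulam theorem gives a $Y$ in this set with $\theta(X,Y)=\theta(X,-Y)$. The two training losses sum to at least $\|Y\|_F^2\ge1$, so one is at least $1/2$. Thus $P^*(\epsilon)\ge nk$ for every $\epsilon$.

Next apply Theorem 3.1 with $q=2$ and $\gamma=\delta=1/2$, using pairs of opposite unit labels. With probability at least $1/2$, a perturbation of size $C\sqrt{(P/n+\log n)/d}$ gives loss at least $n/4\ge1/2$. Reliability therefore requires $\epsilon^2d\le C(P/n+\log n)$. Under the assumed lower bound on $\epsilon$, this gives $P\ge c\,\epsilon^2nd$. ∎

### A.5 Proof of Theorem 4.1

Let $F(x,y)=H_\theta(x)-H_\theta(-x)$, where $\theta$ is trained on $\mathcal D(x,y)$. This map is continuous and never zero. It is odd, because $\mathcal D(-x,-y)$ is a reordering of $\mathcal D(x,y)$.

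Suppose the loss is below $1$ whenever $\|y\|=1$. For such $y$, the loss is at least $1-\langle F(x,y),B^\top y\rangle$, so this inner product is positive. Extend $F$ to the whole boundary of the product of the unit balls of $\mathbb R^d$ and $\mathbb R^k$ by
$$F(\lambda x,y)=\lambda F(x,y)+(1-\lambda)B^\top y,\qquad\|x\|=\|y\|=1,\quad0\le\lambda\le1.$$
These new values have positive inner product with $B^\top y$. We obtain a continuous odd map from a sphere of dimension $d+k-1$ to $\mathbb R^m\setminus\{0\}$. The Borsuk–Ulam theorem then forces $m\ge d+k$. ∎

### A.6 Proof of Corollary 4.2

If $A$ is not injective, take $x\in\ker A$. Otherwise, write $Z_l=I+W_l$. Differentiating along the flow shows that $Z_{l+1}^\top Z_{l+1}-Z_lZ_l^\top$ is constant, and it is zero at the start. All layers therefore have the same singular values. Moreover, $Z_1^{-1}Z_2^\top$ is orthogonal as long as $Z_1$ is invertible.

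We have $\dot Z_1=Z_2^\top\Xi$ for a matrix $\Xi$ that is bounded on finite time intervals. Hence
$$\Big|\frac{d}{dt}\log\det Z_1\Big|=\big|\operatorname{Tr}(Z_1^{-1}Z_2^\top\Xi)\big|\le\sqrt m\,\|\Xi\|_F.$$
So all layers are invertible at every finite time, and Theorem 4.1 applies.

The sets of unit pairs $(x,y)$ with loss at least $1$ at time $t$ are thus nonempty. They are also compact and decreasing in $t$. Any point in their intersection has the required property. ∎

## B Proofs of Technical Lemmas

We use Dudley's entropy bound, the Sudakov–Fernique inequality and standard bounds on Gaussian matrices (Vershynin, 2018). We also use Gaussian concentration. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$.

### B.1 Proof of Lemma A.1

We need the following extension of the Borsuk–Ulam theorem.

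**Lemma B.1 (Volovikov, 1996).** *Let $G=(\mathbb Z/2)^a$ act on a compact manifold $\mathcal M$ and on the sphere $\mathbb S^{p-1}$, in each case with no point fixed by all of $G$. If $\tilde H^i(\mathcal M;\mathbb Z/2)=0$ for all $i\le p-1$, then there is no continuous equivariant map $\mathcal M\to\mathbb S^{p-1}$.*

Set $p=(q-1)P$ and $\kappa=\lfloor p/M\rfloor<r$. Let $\mathcal V\subseteq(\mathbb R^M)^r$ be the space of evaluations of real polynomials of degree at most $p$ at $rM$ distinct points. It has dimension $p+1$. A nonzero vector in $\mathcal V$ has at most $p$ zero coordinates, and hence at most $\kappa$ zero blocks.

The $(\kappa+1)$-th smallest block norm is therefore positive and continuous on the unit sphere of $\mathcal V$. Let $\rho>0$ be its minimum. Define a continuous map $\sigma:\mathbb R^M\to\mathbb S^M$ by
$$\sigma(w)=\Big(\bar w,\sqrt{1-\|\bar w\|^2}\Big),\qquad\bar w=\frac w{\max\{\|w\|,\rho\}}.$$
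It satisfies $\sigma(-w)=-\sigma(w)$ whenever $\|w\|\ge\rho$.

Let $\mathcal M$ be the product of $q$ copies of the unit sphere of $\mathcal V$, indexed by the characters. Let $G$ act by $(h\cdot v)_\chi=\chi(h)v_\chi$. This action is free. Since $\mathcal M\cong(\mathbb S^p)^q$, its reduced cohomology vanishes in degrees below $p$. Define $u:\mathcal M\to\mathcal U^r$ by $u(v)_{j,\chi}=\sigma(v_{\chi,j})$, where $v_{\chi,j}$ is the $j$-th block of $v_\chi$.

Consider the map $v\mapsto\big(\Theta(u(h\cdot v))\big)_{h\in G}$, and subtract from each component the average over $h$. The result is an equivariant map into
$$\Big\{(w_h)_{h\in G}\in(\mathbb R^P)^G:\ \sum_hw_h=0\Big\},$$
where $G$ translates the indices. This space has dimension $p$ and no nonzero fixed vector. If the map had no zero, normalizing it would contradict Lemma B.1.

Take a zero $v$ and put $u^h=u(h\cdot v)$. Then $\Theta(u^h)$ does not depend on $h$. Let $\mathcal J$ be the set of $j$ with $\|v_{\chi,j}\|\ge\rho$ for every $\chi$. It omits at most $q\kappa\le q^2P/M$ indices. For $j\in\mathcal J$, the oddness of $\sigma$ gives $u^h_j=h\cdot u^0_j$. ∎

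### B.2 Proof of Lemma A.2

We may assume that $\mathcal S$ is nonempty. Let $\varphi=\operatorname{dist}(\cdot,\mathcal S)$ and $\mu=\mathbb E\varphi(\zeta)$. Every variable $\varphi(z_\Gamma(u))$ has mean $\mu$. We bound the increments of this process in the metric $\varrho(u,u')=\max_\chi\|u_\chi-u'_\chi\|$, following an idea of Schechtman (2006).

Put $a=(u+u')/2$ and $b=(u-u')/2$, and extend $z_\Gamma$ linearly. Since $a_\chi\perp b_\chi$ for every $\chi$, the vectors $z_\Gamma(a)$ and $z_\Gamma(b)$ are independent. The second has the law of $Tw$, where $w$ is standard Gaussian and $\|T\|\le\varrho(u,u')/2$. Conditionally on $z_\Gamma(a)$, the increment has the law of
$$\varphi\big(z_\Gamma(a)+Tw\big)-\varphi\big(z_\Gamma(a)-Tw\big).$$
This function of $w$ is odd and $\varrho(u,u')$-Lipschitz. By Gaussian concentration,
$$\Pr\big[\,|\varphi(z_\Gamma(u))-\varphi(z_\Gamma(u'))|>t\,\big]\le2e^{-t^2/(2\varrho(u,u')^2)}.$$

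The space $\mathcal U$ has diameter $2$ and has $t$-nets of size at most $(1+2/t)^{q(M+1)}$. Let $\xi=\min_{u\in\mathcal U}\varphi(z_\Gamma(u))$. Dudley's bound gives
$$\mathbb E\xi\ge\mu-R_0,\qquad R_0=C\sqrt{qM}.$$
The variable $\xi$ is $1$-Lipschitz in $\Gamma$, because $\|z_\Gamma(u)-z_{\Gamma'}(u)\|\le\|\Gamma-\Gamma'\|_F$. Set $t=\sqrt{2\log(1/\delta)}$. There are two cases.

- If $\mu\ge R_0+t$, then $\Pr[\mathcal K_\Gamma\cap\mathcal S\ne\emptyset]=\Pr[\xi=0]\le\delta$.
- If $\mu<R_0+t$, then $\Pr[\varphi(\zeta)\le R_0+2t]\ge1-\delta$.

In both cases the claim holds for every $R\ge R_0+2t$. ∎

### B.3 Proof of Lemma A.3

**Features.** With probability at least $1-\delta/3$, we have $\|U\|\le2\sqrt N$ and $\max_l\|V_l\|\le\nu$, where $\nu=C\sqrt{N+\log L}$. On this event $\phi$ is $2\omega$-Lipschitz. Also, $\|\phi(h)\|=1$ for every $h$.

Let $\Delta=x-x'$. The inner product $\langle\phi(Ax),\phi(Ax')\rangle$ is an average of $N$ independent cosines with mean $e^{-\omega^2\|\Delta\|^2/2}$. Its deviation from this mean is $3\omega$-Lipschitz in $\Delta$.

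Take a $1/(240n\omega)$-net of $\{\|\Delta\|\le6\}$ with at most $(Cn\omega)^d$ points. By Hoeffding's inequality and the condition on $N$, the deviation is at most $1/(80n)$ on the net, except with probability $\delta/3$. It is then at most $1/(40n)$ on the whole ball.

Since $e^{-\omega^2\tau^2/2}=1/(40n)$, the Gram matrix of $\phi(Ax'_1),\dots,\phi(Ax'_n)$ is within $1/20$ of $I$ in spectral norm for every $X'\in\mathcal X$.

**The kernel at initialization.** Fix a matrix $U$ with these properties. Let $\Lambda_l$ consist of the last $k$ rows of $V_l$. For $w=(w_1,\dots,w_n)\in(\mathbb R^k)^n$,
$$\|J(0)^\top w\|^2=\frac1L\sum_{l=1}^L\langle\Lambda_l,T\rangle^2,\qquad T=\sum_iw_i\,\phi(Ax_i')^\top.$$
Let $\mathcal T$ be the set of these matrices $T$ for $\|w\|=1$ and $X'\in\mathcal X$. It is symmetric, and $\|T\|_F^2\in[0.95,1.05]$ on it. Let $W=\mathbb E\sup_{T\in\mathcal T}\langle\Lambda_1,T\rangle$ be its Gaussian width.

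The matrix deviation inequality (Liaw et al., 2017), applied to the Gaussian matrix with rows $\operatorname{vec}(\Lambda_l)$, states that with probability at least $1-\delta/3$,
$$\sup_{T\in\mathcal T}\Big|\Big(\frac1L\sum_l\langle\Lambda_l,T\rangle^2\Big)^{1/2}-\|T\|_F\Big|\le\frac{C}{\sqrt L}\Big(W+\sqrt{\log(6/\delta)}\,\sup_{T\in\mathcal T}\|T\|_F\Big).\tag{6}$$

To bound $W$, let $S_i=\sup_{\|x-x_i\|\le\epsilon}\|\Lambda_1\phi(Ax)\|$. Cauchy–Schwarz gives $W^2\le\sum_i\mathbb ES_i^2$. For unit vectors $a,a'\in\mathbb R^k$,
$$\|a\phi(Ax)^\top-a'\phi(Ax')^\top\|_F^2\le\|a-a'\|^2+\|\phi(Ax)-\phi(Ax')\|^2\le\|a-a'\|^2+4\omega^2\|x-x'\|^2.$$
The Sudakov–Fernique inequality therefore gives $\mathbb ES_i\le\sqrt k+2\omega\epsilon\sqrt d$. Each $S_i$ is $1$-Lipschitz in $\Lambda_1$, so its variance is at most $1$. Hence
$$W^2\le n\,(1+2k+8\omega^2\epsilon^2d).$$
The condition on $L$ makes the right side of (6) at most $1/20$. Thus $\|J(0)^\top w\|^2\in[3/4,5/4]$ for every unit $w$, which is the first claim.

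**Stability of the Jacobian.** The branch $F_l=V_l\phi$ is bounded by $\nu$ and is $2\omega\nu$-Lipschitz. Put
$$\lambda=\sum_l\frac{|\theta_l|}{\alpha\sqrt L}\le\frac{6n}\alpha.$$
The condition on $\alpha$ gives $2\omega\nu\lambda<1$. In particular, every scaled branch has Lipschitz constant below one. We have $\|h_l-h_0\|\le\nu\lambda$. The matrix $Q_l=\partial h_L/\partial h_l$ satisfies
$$\|Q_l-I\|\le e^{2\omega\nu\lambda}-1\le4\omega\nu\lambda.$$

By the chain rule, $\partial f_\theta(x)/\partial\theta_l=L^{-1/2}[0,I_k]\,Q_lF_l(h_{l-1})$. This differs from its value at $\theta=0$ by at most $6\omega\nu^2\lambda/\sqrt L$. Summing squares over the $n$ inputs and the $L$ gates gives
$$\|J(\theta)-J(0)\|_F\le\frac{36\,n^{3/2}\omega\nu^2}\alpha\le\frac1{10\sqrt n},$$
where the last step uses the condition on $\alpha$. ∎
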